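# COUNTING THE MASKS IN MULTIDIMENSIONAL PHASELESS SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jaganathan, Saunderson, Fazel, Eldar and Hassibi showed that three band-limited masks reduce one-dimensional phaseless super-resolution to ordinary super-resolution, provided that the low-frequency spectrum has no zeros. Repeating their construction along each of $d$ axes takes $2d+1$ masks. We ask how far this number can be lowered.

If a bound on the ratios of adjacent Fourier magnitudes is known, then exactly $d+2$ masks are needed for the reduction. Such a bound can be read from the unmasked exposure. Under the same hypothesis, and for $d\ge2$, the reduction by positive semidefinite completion needs exactly $d+3$ masks. This completion is exact for $d\le3$. For larger $d$, its error decays geometrically away from the edge of the band. Without a bound on the ratios, exactly $2d+1$ fixed masks are needed if the design must tolerate small errors in its non-zero coefficients.

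***Index Terms***— Phaseless super-resolution, band-limited masks, semidefinite completion, lower bounds.

## 1. INTRODUCTION

An optical detector records no phase, and a finite aperture passes no high frequencies. In [1], these two losses are treated in sequence. Three masks, each with at most two Fourier terms, determine the low-frequency spectrum up to a global phase whenever that spectrum has no zeros. Any super-resolution algorithm can then be applied. The authors of [1] ask how other sets of masks perform.

Every mask costs an exposure, and the objects of interest are usually images or volumes. The method of [1] extends to dimension $d$ with one unmasked exposure and two masks per axis. Two per axis may seem unavoidable, since each phase difference has a cosine and a sine.

We show that nearly half of these masks can be removed, and we prove matching lower bounds. Our masks are nested, so that decoding one pair reveals the data of a further mask which is never applied. The optimal numbers are as follows.

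| Setting | General $d$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Known bound on adjacent ratios, any decoder | $d+2$ | 3 | 4 | 5 |
| Known bound on adjacent ratios, semidefinite completion | $d+3$ for $d\ge2$ | 3 | 5 | 6 |
| No bound, fixed masks that tolerate coefficient errors | $2d+1$ | 3 | 5 | 7 |

For $d\ge4$, the second row refers to completion with an error that vanishes as a margin of extra frequencies grows. A logarithmic margin already makes the lifted $\ell_1$ program exact for signals with a strict dual certificate. The lower bounds concern the reduction, that is, recovery of the spectrum without a sparsity prior. The first two also apply to a single spike at an arbitrary real location.

**Existing work:** The masks of [1] come from [2]. Their one-dimensional use was extended to off-grid spikes in [3], and related interference schemes appear in [4, 5]. In two dimensions, [2] uses only three masks, but it needs coprime side lengths and the entire periodic spectrum. The random masks of [6, 7] are not band-limited. The multivariate method of [8] uses no masks, but it assumes collision-free supports and leaves translation and reflection undetermined. For band-limited masks on a low-frequency band, we know of no earlier uniform guarantee with fewer than $2d+1$ masks.

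Section 2 fixes the model. Section 3 gives the constructions, Section 4 proves the lower bounds, and Section 5 lists what remains open.

**Acknowledgement:** Recovering a weak field from two interferograms is the idea behind two-step phase shifting [9]. Our nesting imitates the classical embedding of a torus as an iterated surface of revolution. Topological obstructions to phase retrieval were used in [10]. The proof of Theorem 4.3 adapts Finkelstein's device [11] of perturbing a vector on which many measurements vanish.

## 2. PROBLEM SETUP

Let $\mathbf x$ be a complex signal on $\mathbb Z_N^d$, and let $y$ be its DFT. A *band-limited mask* is a non-zero Laurent polynomial $s(z)=\sum_l s[l]z^l$ in $z=(z_1,\dots,z_d)$. It multiplies $x[n]$ by $s(e^{2\pi in_1/N},\dots,e^{2\pi in_d/N})$. The masked signal has DFT
$$
(sy)[m]=\sum_l s[l]\,y[m-l].
$$
In this notation, the masks of [1] are $1$, $1+z_1$ and $1-iz_1$.

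For $K\ge2$ and $h\ge0$ with $K+2h\le N$, put
$$
B_h=\{-h,\dots,K-1+h\}^d .
$$
We call $B_h$ the *band*, $B_0$ the *core* and $h$ the *margin*. Given masks $s_0,\dots,s_{R-1}$, the data are
$$
Z[m,r]=|(s_ry)[m]|^2 \tag{1}
$$
for all $(m,r)$ such that the right side involves only frequencies in $B_h$. This is the regime analysed in [1, Section 3.2]. The goal is to find $y$ on the core, up to a global phase. Every array on $B_h$ is the restriction of some DFT, so we treat $y$ as an arbitrary array.

A matrix $\mathbf Y\succcurlyeq0$ indexed by $B_h$ is *feasible* if
$$
\sum_{l,l'}s_r[l]\,\overline{s_r[l']}\;Y[m-l,m-l']=Z[m,r] \tag{2}
$$
for all these $(m,r)$. The framework of [1] seeks masks for which feasibility forces $\mathbf Y=yy^\star$.

Let $e_1,\dots,e_d$ be the coordinate vectors. Two frequencies are *adjacent* if they differ by some $\pm e_j$. For $\kappa\ge1$, we call $y$ *$\kappa$-regular* if
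$$
0<|y[m]|\le\kappa\,|y[m']|\qquad\text{for all adjacent }m,m'\in B_h .
$$
Every spectrum without zeros in the band is $\kappa$-regular for some $\kappa$.

Our benchmark is the set of $2d+1$ masks
$$
1,\qquad 1+\alpha_jz_j,\qquad 1+\beta_jz_j\qquad(1\le j\le d), \tag{3}
$$
with $\alpha_j\overline{\beta_j}\notin\mathbb R$. These fix the diagonal of $\mathbf Y$ and its entries at adjacent frequencies. If $y$ has no zeros, equality in the Cauchy–Schwarz inequality then gives $\mathbf Y=yy^\star$, as in [1].

## 3. METHODOLOGY

### 3.1. Direct reconstruction from nested masks

Fix $0<\delta\le1/(4\kappa)$, and define
$$
u_0=0,\qquad u_j=\delta z_j(1+u_{j-1})\qquad(1\le j\le d).
$$
We use the $d+2$ masks
$$
1,\qquad 1-iu_1,\ \dots,\ 1-iu_d,\qquad 1+u_d. \tag{4}
$$
Each has degree at most one in every variable. For images, they are
$$
1,\qquad 1-i\delta z_1,\qquad 1-i(\delta z_2+\delta^2z_1z_2),\qquad 1+\delta z_2+\delta^2z_1z_2 .
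$$

**Theorem 3.1.** *The data (1) determine $y$ on the core up to a global phase, among all arrays, if*

*(i) $y$ is $\kappa$-regular and $h\ge1$;*

*(ii) the masks (4) are used, with $0<\delta\le1/(4\kappa)$.*

*The reconstruction takes $O(d(K+1)^d)$ arithmetic operations and square roots.*

*Proof.* The first mask gives every $|y[m]|$. Any other array with the same data is therefore also $\kappa$-regular. It suffices to compute the ratios of adjacent core entries from the data of a $\kappa$-regular array.

Put $w_j[m]=(u_jy)[m]/y[m]$. Then $w_0=0$ and
$$
w_j[m]=\delta\,\frac{y[m-e_j]}{y[m]}\,\bigl(1+w_{j-1}[m-e_j]\bigr). \tag{5}
$$
By induction, $|w_j[m]|\le\frac14\cdot\frac43=\frac13$.

A number $w$ with $|w|\le\frac13$ is determined by $|1+w|$ and $|1-iw|$. Indeed, these are its distances to $-1$ and $-i$. They fix $w$ up to reflection in the line through those two points. This line is at distance $1/\sqrt2$ from the origin, so $w$ is the solution on the origin's side.

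Consider a staircase $m_d,\dots,m_0$ in $B_1$, with $m_{j-1}=m_j-e_j$. The data give $|1-iw_j[m_j]|$ for all $j\ge1$, as well as $|1+w_d[m_d]|$. Hence $w_d[m_d]$ is known. Whenever $w_j[m_j]$ is known, taking moduli in (5) gives
$$
|1+w_{j-1}[m_{j-1}]|=\frac{|w_j[m_j]|\,|y[m_j]|}{\delta\,|y[m_{j-1}]|}.
$$
This is the value that the missing mask $1+u_{j-1}$ would have supplied, so $w_{j-1}[m_{j-1}]$ is known too. Once all the $w_j[m_j]$ have been found, (5) gives every ratio $y[m_{j-1}]/y[m_j]$.

Each adjacent pair in the core is a step of a staircase with $m_d\in\{0,\dots,K\}^d$. These staircases lie in $B_1$, and each costs $O(d)$ operations. The ratios and the magnitudes determine $y$ on the core up to a phase. □

The value of $\kappa$ need not be known in advance, since one can take the unmasked exposure first and then choose $\delta$. With this single adjustment, $d+2$ exposures suffice under the non-vanishing hypothesis of [1] alone.

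### 3.2. Analysis Framework

We now turn to semidefinite completion. Assume that $y$ has no zeros and that $1$ is among the masks. Write a feasible matrix as $Y[m,m']=\langle\eta[m],\eta[m']\rangle$, with the inner product linear in its first argument. The vectors $\xi[m]=\eta[m]/y[m]$ have unit length, and
$$
Y[m,m']=y[m]\,\overline{y[m']}\;\langle\xi[m],\xi[m']\rangle .
$$
We must therefore show that the $\xi[m]$ coincide, or nearly so.

For a polynomial $g$, define
$$
w(g,m)=\frac{(gy)[m]}{y[m]},\qquad p(g,m)=\frac{(g\eta)[m]}{y[m]}-w(g,m)\,\xi[m],\qquad a(g,m)=\langle p(g,m),\xi[m]\rangle .
$$
These are linear in $g$, with $w(1,m)=1$ and $p(1,m)=0$. The *excess* of $g$ at $m$ is
$$
E(g,m)=\frac{\|(g\eta)[m]\|^2-|(gy)[m]|^2}{|y[m]|^2}=2\operatorname{Re}\bigl(\overline{w(g,m)}\,a(g,m)\bigr)+\|p(g,m)\|^2 . \tag{6}
$$
Feasibility says that every mask has zero excess. From (6), for $c\in\mathbb C$,
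$$
E(1+cu,m)=2\operatorname{Re}\bigl(c\,a(u,m)\bigr)+|c|^2E(u,m). \tag{7}
$$

Suppose that $1-iu$ is a mask, and write $w,p,a$ for the values at $(u,m)$. Taking $c=1$ and $c=-i$ in (7) gives
$$
2a=E(1+u,m)-(1+i)E(u,m). \tag{8}
$$
Substituting in (6), we obtain
$$
\|p\|^2=(1+\operatorname{Re}w+\operatorname{Im}w)\,E(u,m)-(\operatorname{Re}w)\,E(1+u,m). \tag{9}
$$
If $|w|\le\frac13$, the factor $1+\operatorname{Re}w+\operatorname{Im}w$ lies in $[\frac12,\frac32]$.

Finally, let $v=\delta z_j(1+u)$ for any polynomial $u$. Put $m'=m-e_j$ and $\rho=\delta y[m']/y[m]$. The definitions give $w(v,m)=\rho\,(1+w(u,m'))$, together with
$$
E(v,m)=|\rho|^2E(1+u,m'), \tag{10}
$$
$$
w(v,m)\bigl(\xi[m]-\xi[m']\bigr)=\rho\,p(u,m')-p(v,m). \tag{11}
$$

### 3.3. A Specific Example

Let $d=3$, and put
$$
v=\delta z_1,\qquad v_2=\delta z_2(1+v),\qquad v_3=\delta z_3(1-iv).
$$
Consider the six masks
$$
1,\qquad 1+(1-i)v,\qquad 1+v_2,\qquad 1-iv_2,\qquad 1+v_3,\qquad 1-iv_3. \tag{12}
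$$

**Theorem 3.2.** *For $d=3$, every feasible matrix equals $yy^\star$ on $B_0\times B_0$, if*

*(i) $y$ is $\kappa$-regular and $h\ge1$;*

*(ii) the masks (12) are used, with $0<\delta\le1/(4\kappa)$.*

*Proof.* The values of $w$ for $v,v_2,v_3$ are non-zero and have modulus at most $\frac13$. Fix $m\in B_0$.

Both $1+v_2$ and $1-iv_2$ are masks. By (9) and (10), $E(1+v,m)$ is a positive multiple of $\|p(v_2,m+e_2)\|^2$. In the same way, $E(1-iv,m)$ is a positive multiple of $\|p(v_3,m+e_3)\|^2$.

Equation (10) with $u=0$ gives $E(v,m)=0$. Hence, by (7),
$$
E(1+v,m)+E(1-iv,m)=E(1+(1-i)v,m)=0 .
$$
Both terms on the left are non-negative, so both vanish. It follows that $p(v_2,m+e_2)=p(v_3,m+e_3)=0$. Also $a(v,m)=0$ by (7), and then $p(v,m)=0$ by (6).

Now (11) gives $\xi[m-e_1]=\xi[m]=\xi[m+e_2]=\xi[m+e_3]$. Thus $\xi$ is constant on the core. □

### 3.4. Semidefinite reconstruction in every dimension

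Let $d\ge2$. Choose
$$
t=\frac1{32d\kappa^2},\qquad \delta=t^2,\qquad \gamma_j=t^{3(d-1-j)}\quad(0\le j\le d).
$$
To the masks (4), add the single mask
$$
s_\star=1+\sum_{j=1}^{d-1}\gamma_ju_j . \tag{13}
$$

**Theorem 3.3.** *For $d\ge2$, every feasible matrix satisfies*
$$
\left|\frac{Y[m,m']}{y[m]\,\overline{y[m']}}-1\right|\le K\,t^{-3d/2}\,2^{-h}\qquad(m,m'\in B_0),
$$
*if*

*(i) $y$ is $\kappa$-regular and $h\ge2$;*

*(ii) the $d+3$ masks (4) and (13) are used, with the parameters above.*

*Proof.* For $m\in B_{h-1}$, let $D_j[m]=E(1+u_j,m)$. Then $D_0=D_d=0$, and the other $D_j$ are the excesses of the missing masks. Put
$$
A_j=\gamma_jD_j,\qquad M[m]=\sum_{j=1}^{d-1}|A_j[m]| .
$$
We show that $M$ contracts as one moves into the band. Fix $m\in B_{h-2}$, and let $M^*$ be the largest value of $M$ at a frequency adjacent to $m$.

*A lower bound on each term.* Let $1\le j\le d-1$. Apply (9) and (10) to $u_{j+1}$ at $m+e_{j+1}$. There $|w|\le\frac43|\rho|$ and $|\rho|\ge\delta/\kappa$. Since $\|p\|^2\ge0$,
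$$
|\rho|^2D_j[m]\ge-2|w|\,|D_{j+1}[m+e_{j+1}]|\ge-\tfrac83|\rho|\,|D_{j+1}[m+e_{j+1}]| .
$$
Using $\gamma_j=t^3\gamma_{j+1}$ and $\delta=t^2$, we get
$$
A_j[m]\ge-3\kappa t\,M^* . \tag{14}
$$

*An upper bound on the sum.* Let $G=w(s_\star,m)$. We have $\sum_{j=1}^{d-1}\gamma_j\le\frac32$ and $|w_j|\le\frac43\delta\kappa\le\frac16$, so $|G-1|\le\frac14$. Drop the non-negative last term of (6) and use (8):
$$
0=E(s_\star,m)\ge(\operatorname{Re}G)\sum_{j=1}^{d-1}A_j[m]-(\operatorname{Re}G+\operatorname{Im}G)\sum_{j=1}^{d-1}\gamma_jE(u_j,m).
$$
By (10), $\gamma_j|E(u_j,m)|\le\kappa^2t\,|A_{j-1}[m-e_j]|$. Therefore
$$
\sum_{j=1}^{d-1}A_j[m]\le\tfrac32d\kappa^2t\,M^* . \tag{15}
$$

*Contraction.* Since $|A|=A+2\max(-A,0)$ for real $A$, (14) and (15) give
$$
M[m]\le\tfrac{15}2d\kappa^2t\,M^*\le\tfrac14M^* .
$$
Let $\mu$ be the maximum of $|D_j[m]|$ over all $j$ and all $m\in B_1$. Iterating the contraction,
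$$
\mu\le t^{-3(d-2)}\,4^{2-h}\max_{B_{h-1}}M. \tag{16}
$$
Because $\|\eta[m]\|=|y[m]|$, the induction following (5) also gives $\|(u_j\eta)[m]\|\le|y[m]|/3$. Hence $|D_j|\le(\frac43)^2-(\frac23)^2=\frac43$ and $M\le2$ throughout $B_{h-1}$.

*From excesses to entries.* For $m\in B_0$, equations (8)–(10) and $|\rho|\le\frac14$ give
$$
|a(u_j,m)|\le\mu,\qquad\|p(u_j,m)\|^2\le\mu. \tag{17}
$$
Also $|w_j|\ge2\delta/(3\kappa)$ by (5). So (11) yields, for adjacent core frequencies,
$$
\|\xi[m]-\xi[m']\|\le2\kappa t^{-2}\sqrt\mu\le12\kappa\,t^{1-3d/2}\,2^{-h}. \tag{18}
$$
Any two core frequencies are joined by at most $dK$ steps within the core. The theorem follows from $12d\kappa t\le1$ and $|\langle\xi[m],\xi[m']\rangle-1|\le\|\xi[m]-\xi[m']\|$. □

For sparse signals, the $\ell_1$ objective of [1] removes the remaining error. Let $\mathbf F_h$ consist of the rows of the unnormalized DFT indexed by $B_h$, and let $\|\cdot\|_1$ be the entrywise norm. Consider the program of [1] with $\lambda=0$:
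$$
\text{minimize }\ \|\mathbf X\|_1\quad\text{subject to}\quad\mathbf X\succcurlyeq0,\quad \mathbf F_h\mathbf X\mathbf F_h^\star\text{ feasible}. \tag{19}
$$

**Corollary 3.4.** *There is a constant $C=C(d,\kappa)$ with the following property. Let $\mathbf x_0$ have support $V$ and spectrum $y$. Then $\mathbf X_0=\mathbf x_0\mathbf x_0^\star$ is the only solution of (19), if*

*(i) the hypotheses of Theorem 3.3 hold;*

*(ii) the columns of $\mathbf F_0$ indexed by $V$ have a left inverse $\mathbf P$, and some $\mathbf q=\mathbf F_0^\star\mathbf c$ equals $x_0[n]/|x_0[n]|$ on $V$ and has modulus at most $1-\beta$ elsewhere, where $0<\beta\le1$;*

*(iii) $4^h>CK^2\Gamma^2S$, where $\Gamma=\max_{B_h}|y|/\min_{B_h}|y|$ and $S=(1+\|\mathbf P\|_1^2)(1+\|\mathbf c\|_1^2/\beta)$.*

Condition (ii) is the usual certificate for $\ell_1$ super-resolution from the core [12].

*Proof.* Let $\mathbf X$ solve (19), and put $\mathbf H=\mathbf X-\mathbf X_0$. Let $\epsilon$ be the largest modulus of an entry of $\mathbf F_0\mathbf H\mathbf F_0^\star$. Split $\mathbf H$ into its part $\mathbf H_{\rm in}$ on $V\times V$ and the remainder $\mathbf H_{\rm out}$. Then
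$$
\|\mathbf X_0\|_1\ge\|\mathbf X\|_1\ge\mathbf q^\star\mathbf X\mathbf q+\beta\|\mathbf H_{\rm out}\|_1\ge\|\mathbf X_0\|_1-\|\mathbf c\|_1^2\epsilon+\beta\|\mathbf H_{\rm out}\|_1 .
$$
Moreover, $\mathbf H_{\rm in}=\mathbf P\mathbf F_0(\mathbf H-\mathbf H_{\rm out})\mathbf F_0^\star\mathbf P^\star$, so $\|\mathbf H_{\rm in}\|_1\le\|\mathbf P\|_1^2(\epsilon+\|\mathbf H_{\rm out}\|_1)$. Together these give $\|\mathbf H\|_1\le S\epsilon$.

For a bound in the other direction, apply the preceding proof to $\mathbf Y=\mathbf F_h\mathbf X\mathbf F_h^\star$. All implied constants below depend only on $d$ and $\kappa$. Every entry of $\mathbf Y-yy^\star$ has modulus at most $\|\mathbf H\|_1$. Thus (16) gives
$$
\mu=O\bigl(4^{-h}\|\mathbf H\|_1/\min_{B_h}|y|^2\bigr).
$$

For adjacent core frequencies $m$ and $m'=m-e_j$, take the inner product of (11), for $v=u_j$, with $\xi[m']$. The right side becomes
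$$
\rho\,a(u_{j-1},m')-a(u_j,m)-\langle p(u_j,m),\xi[m']-\xi[m]\rangle ,
$$
which is $O(\mu)$ by (17) and (18). Hence $\langle\xi[m]-\xi[m'],\xi[m']\rangle=O(\mu)$. By (18) again, $\langle\xi[m]-\xi[m'],\xi[m'']\rangle=O(K\mu)$ for every core frequency $m''$.

Summing along a path that ends at $m''$ gives $\langle\xi[m],\xi[m'']\rangle-1=O(K^2\mu)$ throughout the core. Therefore $\epsilon\le CK^2\Gamma^24^{-h}\|\mathbf H\|_1$. By (iii), the two bounds force $\mathbf H=0$. □

## 4. LOWER BOUNDS

The examples in this section are defined on all of $\mathbb Z^d$, and their data agree at every frequency. They therefore apply to every $K\ge2$ and every margin. The masks may have any finite bandwidth.

A unit spike at $\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has the 1-regular spectrum $y_\theta[m]=e^{-i\theta\cdot m}$. Its data at every frequency form the same vector
$$
\Phi(\theta)=\bigl(|s_r(e^{i\theta_1},\dots,e^{i\theta_d})|^2\bigr)_{0\le r<R}.
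$$

**Theorem 4.1.** *For any $R\le d+1$ masks, there are spectra $y_\theta$ and $cy_{\theta'}$, with $c>0$, that have the same data but are not equal up to a phase on the core. Thus the number of masks in Theorem 3.1 is optimal for every $d$ and $\kappa$.*

*Proof.* If $\Phi(\theta)=0$ for some $\theta$, take $y_\theta$ and $2y_\theta$. Otherwise $\phi=\Phi/\|\Phi\|_1$ maps $\mathbb T^d$ continuously into an affine space of dimension at most $d$. By invariance of domain, a continuous injection $\mathbb T^d\to\mathbb R^d$ would have an image that is both open and compact, which is impossible. So $\phi(\theta)=\phi(\theta')$ for some $\theta\ne\theta'$. Take $c^2=\|\Phi(\theta)\|_1/\|\Phi(\theta')\|_1$. □

Choosing the other masks after an unmasked exposure does not help, because all unit spikes give the same unmasked data.

**Theorem 4.2.** *Let $d\ge2$. For any $R\le d+2$ masks, there are a unit spike $y_\theta$ and a positive semidefinite matrix on $\mathbb Z^d$ that is feasible for every margin and differs from $y_\theta y_\theta^\star$ on the core. Thus the numbers of masks in Theorems 3.2 and 3.3 are optimal, as is the number in (3) for $d=2$.*

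*Proof.* If $\Phi$ has a zero or $\phi$ is not injective, the preceding proof supplies such a matrix of rank one. Assume that neither happens.

The convex hull of $\phi(\mathbb T^d)$ is compact and has dimension at most $d+1$. Its relative boundary is therefore homeomorphic to a sphere of dimension at most $d$. By invariance of domain, a continuous injection of $\mathbb T^d$ into the $d$-sphere would be onto, and hence a homeomorphism. This is impossible for $d\ge2$, since the sphere is then simply connected.

Consequently, some $\phi(\theta)$ lies in the relative interior of the hull. It is a convex combination of extreme points $\phi(\theta_1),\dots,\phi(\theta_n)$, with every $\theta_\ell\ne\theta$. Rescaling gives $\Phi(\theta)=\sum_\ell\nu_\ell\Phi(\theta_\ell)$ with $\nu_\ell>0$. Hence
$$
\mathbf Y=\sum_\ell\nu_\ell\,y_{\theta_\ell}y_{\theta_\ell}^\star
$$
is feasible for the data of $y_\theta$.

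Suppose that it agrees with $y_\theta y_\theta^\star$ on the core. The diagonal gives $\sum_\ell\nu_\ell=1$. The entry $(e_j,0)$ gives $\sum_\ell\nu_\ell e^{-i\theta_\ell\cdot e_j}=e^{-i\theta\cdot e_j}$ for each $j$. Strict convexity of the unit disc then forces $\theta_\ell=\theta$ for all $\ell$, a contradiction. □

The last result shows why the masks of Section 3 depend on $\kappa$. We use two classical facts.

- *Bernstein's theorem* [13]. Fix the supports of $d$ Laurent polynomials in $d$ variables, and suppose that their convex hulls have positive mixed volume. For all coefficients outside a proper algebraic set, the polynomials have a common zero in $(\mathbb C\setminus\{0\})^d$.
- *The Rado–Perfect theorem* [14]. Given finite sets $W_0,\dots,W_{R-1}\subset\mathbb R^d$, the largest number of linearly independent vectors that can be chosen, at most one from each set, is
$$
\min_{J\subset\{0,\dots,R-1\}}\Bigl(\dim\operatorname{span}\bigcup_{r\in J}W_r+R-|J|\Bigr).
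$$

**Theorem 4.3.** *Fix finite non-empty Fourier supports $T_0,\dots,T_{R-1}\subset\mathbb Z^d$ for $R\le2d$ masks. For all coefficients outside a proper algebraic set, there are two spectra without zeros that have the same data but are not equal up to a phase on the core.*

*Proof.* For $\zeta\in(\mathbb C\setminus\{0\})^d$, $b\in\mathbb R$ and $\sigma\in\mathbb R^d$, consider
$$
y_\pm[m]=\zeta^{-m}\bigl(1\pm(b+i\sigma\cdot m)\bigr).
$$
Writing $s^\sigma(\zeta)=\sum_l(\sigma\cdot l)\,s[l]\zeta^l$, we have
$$
(sy_\pm)[m]=\zeta^{-m}\Bigl(s(\zeta)\pm\bigl((b+i\sigma\cdot m)s(\zeta)-is^\sigma(\zeta)\bigr)\Bigr).
$$
So the data of $y_+$ and $y_-$ agree at every frequency exactly when
$$
b\,|s_r(\zeta)|^2+\operatorname{Im}\bigl(\overline{s_r(\zeta)}\,s_r^\sigma(\zeta)\bigr)=0\qquad(0\le r<R). \tag{20}
$$

This is a homogeneous real linear system in $(b,\sigma)$, and any non-zero solution gives the required pair. Indeed, scale it so that $|b|<1$, which ensures that $y_\pm$ have no zeros. If $\sigma\ne0$, then $y_+/y_-$ is not constant on the core. If $\sigma=0$, then $|y_+/y_-|\ne1$.

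Suppose first that one can choose $d$ independent vectors from the difference sets $T_r-T_r$, with distinct indices $r$. The corresponding convex hulls contain segments in independent directions, so their mixed volume is positive. By Bernstein's theorem, these $d$ masks have a common zero $\zeta$ for all coefficients outside a proper algebraic set. Their equations in (20) hold trivially. At most $d$ equations remain in $d+1$ unknowns, so there is a non-zero solution.

Otherwise, the Rado–Perfect theorem gives a set $J$ with
$$
\dim U+R-|J|<d,\qquad U=\operatorname{span}\bigcup_{r\in J}(T_r-T_r).
$$
Take any $\zeta$, set $b=0$, and restrict $\sigma$ to $U^\perp$. For $r\in J$, the number $\sigma\cdot l$ is constant on $T_r$, so (20) holds. The remaining $R-|J|$ equations are fewer than $\dim U^\perp$, and there is again a non-zero solution. □

A proper algebraic set has empty interior. Hence no fixed design with at most $2d$ masks can recover all spectra without zeros and keep this property under small changes of its non-zero coefficients. The $2d+1$ masks (3) do keep it.

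## 5. CONCLUSIONS AND FUTURE DIRECTIONS

The three masks of [1] are optimal for the one-dimensional reduction, but their axis-by-axis extension can be improved. When adjacent magnitudes have a known ratio bound, or when that bound is measured first, $d+2$ masks are necessary and sufficient. For $d\ge2$, semidefinite completion in the sense of Theorem 3.3 costs exactly one more. The full count $2d+1$ is needed for fixed masks that must handle every non-vanishing spectrum and tolerate coefficient errors.

Three questions remain open. First, for $d\ge4$ we have not shown that $d+3$ masks can give an exact completion on a finite band without an objective function. Applying (12) to triples of axes and (3) to the rest does so with $1+\lceil5d/3\rceil$ masks. Second, we do not know whether the exceptional set in Theorem 4.3 contains any successful design. Third, the nested masks have low contrast when $\kappa$ is large, and the best trade-off between the number of masks and the amplification of noise is unknown.
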